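# Optimal Trade-off Between Convergence Rate and Distance-to-Variance Ratio for Ranking-Based Gaussian Search on the Sphere Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Uchida, Shirakawa, and Akimoto found that finite-sample information geometric optimization (IGO) on the sphere function needs a stable ratio between the squared distance to the optimum and the sampling variance. Their stable value is of order $1/n$ in the sample size $n$. We determine how far it can be lowered by algorithms that draw independent isotropic Gaussian samples and observe only their ranking within each iteration. Memory and update rules are unrestricted.

On the $d$-dimensional sphere function, for almost every optimum, decay of the squared distance as $e^{-ct}$ forces a time-averaged ratio of at least $3c^2d^3/(\pi n^4)$. For $c$ up to a small constant times $\min\{1,n/d\}$, an explicit variant of IGO attains this bound in expectation, up to an absolute factor. We also obtain the exact trade-off for fixed $n$, $d\to\infty$, and an optimum drawn uniformly from a ball. At mean ratio $rd$, the best rate is asymptotic to $2\varphi_n(r)/d$, where $\varphi_n(r)$ is an explicit conditional entropy that tends to $\ln n!$ as $r\to\infty$.

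**KEYWORDS:** Information Geometric Optimization, Finite Samples, Ranking-Based Utility, Lower Bounds, Theory

## 1 INTRODUCTION

Information geometric optimization (IGO) [16] adapts a sampling distribution along a Monte Carlo estimate of a natural gradient. With isotropic Gaussian distributions, its state consists of a mean vector $m$ and a variance $\beta$. If the natural gradient is exact, the squared distance $\|m-x^*\|^2$ to the optimum and the variance can converge at unrelated rates.

Uchida, Shirakawa, and Akimoto [20] showed by a one-step analysis that sampling noise removes this freedom: the ratio $\|m-x^*\|^2/\beta$ has to be stable. On the sphere function, their stable value is of order $1/n$ for a large sample size $n$, and of order $d$ for a large dimension $d$. They later treated convex quadratic functions [21]. The utility in [20] is the negative function value, and ranking-based utilities are posed there as future work.

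Our aim is to find out how much of this restriction can be removed by a better algorithm. For a given ratio, we ask for the best convergence rate that can be obtained from rankings.

Two lines of earlier work are related. Markov chain analysis proves that the distance and the step-size share their rate of convergence for particular evolution strategies [3, 10, 19]. Counting arguments apply to all comparison-based algorithms [9, 18]. They bound the rate of the squared distance by $2\ln(n!)/d$, with refinements for large $n$, but they do not involve the variance. For comparison, optimal weighted recombination gives a rate of at most about $n/d$ in high dimension [2].

We prove three results on the sphere function, for algorithms that rank $n$ independent isotropic Gaussian samples in each iteration.

1. For almost every optimum, rate $c$ requires a time-averaged ratio of at least $3c^2d^3/(\pi n^2(n-1)^2)$ (Theorem 3.2). Hence the variance cannot converge at a slower geometric rate than the squared distance.
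2. For rates up to a small constant times $\min\{1,n/d\}$, a variant of IGO attains this bound in expectation, up to an absolute factor (Theorem 4.2). The order $1/n$ can thus be improved to $1/n^4$, and no further.
3. For fixed $n$, $d\to\infty$, and a uniformly random optimum, we find the best rate, with its constant, at every mean ratio proportional to $d$ (Theorem 5.1). As a consequence, independent isotropic samples asymptotically attain the counting bound $2\ln(n!)/d$.

Several of our tools come from learning theory. Measuring information by the log-volume of the set of consistent hypotheses is due to work such as [11]. For the perceptron, the link between information gain and exponential error decay was derived by statistical mechanics in [17], and learning curves for non-adaptive Gaussian data were proved in [4]. Locating a point from paired comparisons is studied in [6, 14], and [6] uses the entropy of a log-concave posterior. To our knowledge, the trade-off between rate and ratio over all adaptive algorithms has not been determined before.

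Section 2 defines the setting. Sections 3, 4, and 5 prove the three results in turn. Section 6 discusses the assumptions, and Section 7 concludes.

## 2 IGO AND RANKING-BASED ALGORITHMS

Let $f(x)=\|x-x^*\|^2$ on $\mathbb R^d$, and let $n\ge2$. Iteration $t$ draws $x_i=m^t+\sqrt{\beta^t}z_i$, where $z_1,\dots,z_n$ are fresh independent standard normal vectors. IGO assigns utilities $u_i$ to the samples and moves the mean by a multiple of $\sum_iu_i(x_i-m^t)$. We write

$$R^t=\frac{\|m^t-x^*\|^2}{\beta^t},\qquad \mathrm{CR}=\liminf_{t\to\infty}\left(-\frac1t\ln\|m^t-x^*\|^2\right)$$

for the ratio and the convergence rate.

Two formulas from [20], where $u_i=-f(x_i)$, serve as reference points. If both learning rate coefficients equal $c\in(0,1)$, equation (64) there gives the stable ratio

$$R_{\rm small}\sim\frac{c\,d(d+2)(d+4)}{4(1-c)\,n}\qquad(n\to\infty).\tag{1}$$

At ratio $rd$, optimizing the learning rate in Theorem 3.4 there gives an expected relative decrease of the squared distance asymptotic to

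$$\frac{4nr}{(1+r)^2d^2}\qquad(d\to\infty).\tag{2}$$

If function values may be used freely, $d+1$ of them determine $x^*$. We therefore study the following class.

**Definition 2.1.** A *ranking-based algorithm* chooses $m^t\in\mathbb R^d$ and $\beta^t>0$ as measurable functions of an independent random seed, all earlier samples, and the ranking of $f(x_1),\dots,f(x_n)$ within each earlier iteration.

For $x^*$ uniform on the unit ball, let $c^*(n,d,R)$ be the supremum of all $c$ for which some such algorithm satisfies

$$\mathrm{CR}\ge c\ \text{ almost surely},\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E[R^t]\le R.\tag{3}$$

The letter $C$ denotes absolute constants. We often use the martingale law of large numbers: martingale differences that are bounded in $L^2$ have partial sums $o(T)$ almost surely.

## 3 CONVERGENCE ANALYSIS

### 3.1 Information in One Ranking

Consider one iteration with parameters $m,\beta$. Let the optimum $X$ be independent of the samples, with law $\nu$, mean $\mu$, and covariance $\Sigma$. Let $\Pi$ be the ranking, and define

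$$H=H(\Pi\mid x_1,\dots,x_n),\qquad s=\frac{\operatorname{Tr}\Sigma}{d\beta},\qquad q=\frac{\|\mu-m\|^2}{d\beta}.\tag{4}$$

Here $H$ is the conditional Shannon entropy in nats. The expected ratio is $d(s+q)$.

**Lemma 3.1.** *We have $H\le\binom n2\sqrt{\pi s/3}$.*

*Proof.* The ranking is determined by $\binom n2$ comparisons, so by subadditivity it suffices to treat one. Put

$$e=\frac{x_1-x_2}{\|x_1-x_2\|},\qquad b=\left\langle e,\frac{x_1+x_2}2\right\rangle.\tag{5}$$

Then $x_1$ is better than $x_2$ exactly when $\langle e,X\rangle>b$. The sum and the difference of the two samples are independent. Hence $e$ is uniform on the unit sphere and, given $x_1-x_2$, the offset $b$ has law $\mathcal N(\langle e,m\rangle,\beta/2)$. Its density is at most $1/\sqrt{\pi\beta}$.

Fix $e$. Let $F$ and $Q$ be the distribution function and the quantile function of $\langle e,X-\mu\rangle$. The binary entropy function is $h(a)=\int_a^1\ln\frac p{1-p}\,dp$, and $h(0)=0$. By Fubini's theorem and the Cauchy–Schwarz inequality,

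$$\int_{\mathbb R}h(F(a))\,da=\int_0^1Q(p)\ln\frac p{1-p}\,dp\le\frac\pi{\sqrt3}\sqrt{e^{\rm T}\Sigma e}.$$

The constant comes from the variance $\pi^2/3$ of the logistic distribution. Multiply by the density bound and use $\mathbb E[e^{\rm T}\Sigma e]=\operatorname{Tr}\Sigma/d$. □

### 3.2 Lower Bound on the Ratio

Lemma 3.1 concerns an expected ratio. To control the ratio along a single run, we apply it to a tilted distribution of the optimum. The use of a power $1-\alpha$ below follows Arimoto's strong converse in channel coding [1].

**Theorem 3.2.** *Fix a ranking-based algorithm. For Lebesgue-almost every $x^*\in\mathbb R^d$, almost surely on the event $\mathrm{CR}>0$,*

$$\liminf_{T\to\infty}\frac1T\sum_{t<T}R^t\ \ge\ \frac{3\,\mathrm{CR}^2\,d^3}{\pi\,n^2(n-1)^2}.\tag{6}$$

*Proof.* By Fubini's theorem and a countable covering, we may draw $x^*$ from the uniform law $\nu_0$ on a ball of radius one. Put $\theta=\binom n2\sqrt{\pi/(3d)}$, and fix $c,R>0$ with $cd/2>\theta\sqrt R$. We show that

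$$E_T=\Big\{\|m^T-x^*\|^2\le e^{-cT},\ \sum_{t<T}R^t\le RT\Big\}$$

has exponentially small probability. If (6) fails, then $E_T$ occurs infinitely often for some rational pair $(c,R)$ of this kind. The theorem therefore follows by the Borel–Cantelli lemma.

Let $0<\alpha\le1/2$ and $\lambda=\alpha\theta/(2(1-\alpha)\sqrt R)$. Fix the seed and the normal vectors of the first $T$ iterations. A sequence $\mathbf p$ of $T$ rankings then determines $m^t,\beta^t$ for all $t\le T$. Let $K(\mathbf p)$ be the set of optima that produce $\mathbf p$, and set

$$Z(\mathbf p)=\int_{K(\mathbf p)}\exp\Big(-\lambda\sum_{t<T}\frac{\|x-m^t\|^2}{\beta^t}\Big)\nu_0(dx).$$

Suppose $Z(\mathbf p)>0$. Let $Z'$ be the same integral with the term $t=T$ included, and let $\nu$ be the probability measure obtained by normalizing its integrand. Write $\ell(x)=\|x-m^T\|^2/\beta^T$ and $\bar\ell=\mathbb E_\nu[\ell]$. Jensen's inequality gives

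$$Z(\mathbf p)/Z'=\mathbb E_\nu[e^{\lambda\ell}]\ge e^{\lambda\bar\ell}.$$

Now draw the samples of iteration $T$. If $p_o$ is the $\nu$-probability of the ranking $o$, then $Z(\mathbf p,o)=Z'p_o$. Taylor's formula and $\sqrt p\,\ln^2p\le4$ yield

$$\mathbb E\sum_op_o^{1-\alpha}\le1+\alpha H+2\alpha^2n!,$$

where the expectation is over the new samples. By Lemma 3.1,

$$H\le\theta\sqrt{\bar\ell}\le\frac\theta2\Big(\sqrt R+\frac{\bar\ell}{\sqrt R}\Big).$$

When we combine the last three displays, the terms in $\bar\ell$ cancel:

$$\mathbb E\sum_oZ(\mathbf p,o)^{1-\alpha}\le Z(\mathbf p)^{1-\alpha}\exp\big(\alpha\theta\sqrt R/2+2\alpha^2n!\big).\tag{7}$$

The optima in $K(\mathbf p)$ for which $E_T$ holds have $\nu_0$-measure at most

$$\min\{e^{-cdT/2},\,e^{\lambda RT}Z(\mathbf p)\}\le e^{-\alpha cdT/2}\,e^{\alpha\theta\sqrt RT/2}\,Z(\mathbf p)^{1-\alpha}.$$

Summing over $\mathbf p$ and iterating (7), we obtain

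$$\Pr(E_T)\le\exp\big(\alpha T(\theta\sqrt R+2\alpha\,n!-cd/2)\big).$$

The exponent is negative for small $\alpha$. □

The qualitative part of this result also holds with covariance matrix adaptation.

**Corollary 3.3.** *Let $f(x)=(x-x^*)^{\rm T}A(x-x^*)$ with $A$ positive definite. Allow a ranking-based algorithm to use any positive definite sampling covariance, and let $\beta^t$ be its largest eigenvalue. For almost every $x^*$, almost surely, if $t^{-1}\ln\|m^t-x^*\|^2\to-c<0$ and $t^{-1}\ln\beta^t\to-c'$, then $c'\ge c$.*

*Proof.* A linear change of variables preserves both limits, so assume $A=\mathrm I_d$. Let the sampling covariance $B$ have eigenvalues $\beta=\lambda_1\ge\dots\ge\lambda_d$, and work in its eigenbasis.

In (5), replace $e$ by $(x_1-x_2)/\sqrt2=B^{1/2}g$, where $g$ is standard normal. Given $g$, the offset has variance $\|Bg\|^2/2$, and the projection of $X$ has variance at most $\|B^{1/2}g\|^2\operatorname{Tr}\Sigma$. Since $\|Bg\|^2\ge\lambda_1\lambda_l|g_1g_l|$ for every $l$,

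$$\frac{\|B^{1/2}g\|}{\|Bg\|}\le\frac1{\sqrt\beta}\sum_{l=1}^d\left|\frac{g_l}{g_1}\right|^{1/2}.$$

The sum has finite mean. Thus Lemma 3.1 and Theorem 3.2 hold with other constants depending on $d$. If $c'<c$, then $R^t\to0$, which contradicts the resulting positive lower bound. □

## 4 SMALLEST STABLE VALUE OF THE RATIO

If $m^t=x^*$, the ranking by $f$ coincides with the ranking by distance from $m^t$. We use the difference between these rankings as the utility:

$$u_i=\#\{j:\|x_j-m^t\|<\|x_i-m^t\|\}-\#\{j:f(x_j)<f(x_i)\}.$$

Call a pair *discordant* if the two rankings order it differently, and let $\hat\tau^t$ be the fraction of discordant pairs. For a learning rate coefficient $c>0$, the updates are

$$m^{t+1}=m^t+\frac{120\,c\sqrt d}{\binom n2}\sum_{i=1}^nu_i(x_i-m^t),\qquad\beta^{t+1}=\frac{\beta^t}{1+c-216\,c\,\hat\tau^t}.\tag{8}$$

The numerical constants are chosen for the convenience of the proof.

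By the symmetry $z_i\mapsto-z_i$, the first count in $u_i$ contributes nothing to the expected step. It is a control variate for IGO with a linear rank utility. As in the perceptron, only wrongly predicted comparisons move the mean.

### 4.1 Estimation Variance

Put $y=(x^*-m^t)/\sqrt{\beta^t}$, $R=\|y\|^2$, $\rho=\min\{1,\sqrt{R/d}\}$, and $G=\binom n2^{-1}\sum_iu_iz_i$.

**Lemma 4.1.** *Given $y$, we have $\langle G,y\rangle\ge0$ almost surely, and*

$$\frac\rho{36}\le\mathbb E[\hat\tau^t]\le\rho,\qquad\frac{\rho\sqrt R}{51}\le\mathbb E\langle G,y\rangle\le\sqrt2\,\rho\sqrt R,\tag{9}$$

$$\mathbb E\|G\|^2\le C\Big(\Big(1+\frac dn\Big)\rho^2+\frac{d\rho}{n^2}\Big).\tag{10}$$

*Proof.* Normalize $m^t=0$ and $\beta^t=1$, take $e,b$ from (5), and put $w=\langle e,y\rangle$. Then $G$ is the average over all pairs of the symmetric kernel

$$k(z_1,z_2)=\big(\mathbf 1\{b>0\}-\mathbf 1\{b>w\}\big)(z_1-z_2).$$

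The pair is discordant when $b$ lies between $0$ and $w$. In that case $\langle k,y\rangle=|w|\,\|z_1-z_2\|$, and otherwise $k=0$.

Given $z_1-z_2$, the probability of discordance lies between $\frac13\min\{\sqrt2|w|,1\}$ and $\min\{|w|,1\}$. We have $\mathbb E[w^2]=R/d$ and $\mathbb E[w^4]\le3(R/d)^2$, so the Paley–Zygmund inequality gives

$$\Pr\big(\langle e,y\rangle^2\ge\|y\|^2/(2d)\big)\ge1/12.\tag{11}$$

The length $\|z_1-z_2\|$ is independent of $(e,b)$, and its mean lies in $[\sqrt d,\sqrt{2d}]$. These facts give (9) and $\mathbb E\|k\|^2\le2d\rho$. By rotational symmetry $\mathbb E[k]$ is parallel to $y$, so $\|\mathbb E[k]\|\le\sqrt2\rho$.

Let $k_1=\mathbb E[k\mid z_1]$. Grouping the terms of $\|G\|^2$ by the number of shared indices gives

$$\mathbb E\|G\|^2\le\|\mathbb E[k]\|^2+\frac4n\mathbb E\|k_1\|^2+\frac4{n^2}\mathbb E\|k\|^2.$$

It remains to show that $\mathbb E\|k_1\|^2\le Cd\rho^2$. For $R\ge d$, this follows from the bound on $\mathbb E\|k\|^2$.

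For $R<d$, write $z_i=a_i\omega_i$ with $a_i=\|z_i\|$. Discordance implies $|a_1^2-a_2^2|\le2|\langle y,z_1-z_2\rangle|$, and hence

$$|a_1-a_2|\le\Delta:=2|\langle y,\omega_1\rangle|+2|\langle y,\omega_2\rangle|.$$

The length $a_2$ is independent of $(z_1,\omega_2)$. Its $\chi_d$ density satisfies $p_d(a)\le C$ and $a\,p_d(a)=\mathbb E[a_2]\,p_{d+1}(a)\le C\sqrt d$. Since $\|k\|\le a_1+a_2$, integrating over $a_2$ gives

$$\|k_1\|\le C(a_1+\sqrt d)\,\mathbb E[\Delta\mid\omega_1].$$

Finally, $a_1$ is independent of $\omega_1$ and $\mathbb E[\Delta^2]\le16R/d$. Thus $\mathbb E\|k_1\|^2\le CR=Cd\rho^2$. □

### 4.2 Long-Term Behavior

The right-hand side of (10) vanishes with the ratio, whereas the estimation variance in [20] stays positive at $m^t=x^*$. This permits a much smaller stable value.

**Theorem 4.2.** *There are absolute constants $c_0,C_1>0$ such that the following holds. Let $0<c\le c_0\min\{1,n/d\}$ and $R_1=C_1c^2d^3/n^4$. For every $x^*$, $m^0$, and $\beta^0>0$, algorithm (8) satisfies*

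$$\mathbb E[R^t]\le R_1+(1-2c)^tR^0,\qquad\mathrm{CR}\ge c/2\ \text{ almost surely}.$$

*Proof.* Take $c_0\le1/432$, so that the denominator in (8) is at least $1/2$. Condition on the current state and put $y'=y-120c\sqrt d\,G$. By Lemma 4.1,

$$\mathbb E\|y'\|^2\le R-4c\,d\rho^2+Cc^2\Big(1+\frac dn\Big)d\rho^2+\frac{Cc^2d^2\rho}{n^2}.$$

For small $c_0$, the third term is at most $cd\rho^2/2$. By the arithmetic–geometric mean inequality, the last term is at most $cd\rho^2/2+cR_1$, where $C_1=C^2/2$ does not depend on $c_0$. Therefore

$$\mathbb E\|y'\|^2\le R-3c\min\{R,d\}+cR_1.\tag{12}$$

We have $R^{t+1}=(1+c-216c\hat\tau^t)\|y'\|^2$. If $R\le d$, we drop the term containing $\hat\tau^t$. If $R>d$, we use $\hat\tau^t\le1$, $\langle G,y\rangle\ge0$, and (9) to get

$$\mathbb E\big[\hat\tau^t\|y'\|^2\big]\ge\frac R{36}-240\sqrt2\,c\sqrt{dR}\ge\frac R{72}$$

for small $c_0$. In both cases, (12) yields

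$$\mathbb E[R^{t+1}\mid m^t,\beta^t]\le(1-2c)R^t+2cR_1.\tag{13}$$

This proves the first assertion.

Let $Y_t=\sqrt{R^t+R_1}$, which is now known to be bounded in $L^2$. By (13) and the concavity of the square root,

$$\mathbb E[Y_{t+1}\mid m^t,\beta^t]\le Y_t-c\,\frac{R^t-R_1}{Y_t}\le Y_t-c\big(Y_t-2\sqrt{R_1}\big).$$

Summing and applying the martingale law of large numbers gives $\limsup_TT^{-1}\sum_{t<T}Y_t\le2\sqrt{R_1}$ almost surely. The same law and (9) then give

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\hat\tau^t\le2\sqrt{R_1/d}\le\sqrt{C_1}\,c_0.$$

Since $\ln(\beta^t/\beta^{t+1})\ge\ln(1+c)-432c\hat\tau^t$, we obtain $\liminf_T(-T^{-1}\ln\beta^T)\ge c/2$ for small $c_0$. By Markov's inequality and the Borel–Cantelli lemma, $R^T\le T^2$ eventually. Hence $\mathrm{CR}\ge c/2$. □

**Corollary 4.3.** *There is an absolute constant $c_1>0$ such that, for all $n\ge2$, $d\ge1$, and $0<R\le d\min\{n,d\}^2/n^4$,*

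$$c_1\,n^2\sqrt{R/d^3}\ \le\ c^*(n,d,R)\ \le\ n(n-1)\sqrt{\pi R/(3d^3)}.$$

*The upper bound holds for every $R>0$.*

*Proof.* The upper bound follows from Theorem 3.2 and Fatou's lemma. For the lower bound, apply Theorem 4.2 with $c=\min\{c_0,C_1^{-1/2}\}\,n^2\sqrt{R/d^3}$. □

In this range, the smallest ratio compatible with rate $c$ is of order $c^2d^3/n^4$, compared with $cd^3/n$ in (1).

## 5 EXACT TRADE-OFF IN HIGH DIMENSION

We turn to ratios of order $d$, the scale found in [20]. For independent standard normal vectors $U,V\in\mathbb R^n$, define

$$\varphi_n(r)=H\big(\text{ranking of the coordinates of }U+\sqrt{2r}\,V\ \big|\ U\big).$$

The vector $U$ represents the variation in function values that can be predicted from the lengths of the samples. The vector $V$ represents the variation due to the unknown optimum.

**Theorem 5.1.** *For every fixed $n\ge2$ and $r>0$,*

$$\lim_{d\to\infty}\frac d2\,c^*(n,d,rd)=\varphi_n(r).$$

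*Moreover, $\lim_{d\to\infty}\frac d2\sup_Rc^*(n,d,R)=\ln n!$.*

The optimal rate thus exceeds (2) by a factor of order $d$. The proof rests on a dichotomy. If no direction carries a sizable share of the uncertainty about $x^*$, the entropy of a ranking is given by $\varphi_n$. Otherwise, at moderate ratios, one ranking removes a constant fraction of the uncertainty, and this can happen only rarely.

### 5.1 Single-Step Estimates

**Lemma 5.2.** *The function $\varphi_n$ is nondecreasing and concave. It extends continuously to $[0,\infty]$, with $\varphi_n(0)=0$ and $\varphi_n(\infty)=\ln n!$.*

*Proof.* The ranking is that of $W=U\cos\vartheta+V\sin\vartheta$, where $\tan\vartheta=\sqrt{2r}$. Continuity and the endpoint values follow by dominated convergence.

Put $a=2r$. We can write $\sqrt{1+a}\,U=W+\sqrt a\,V'$, with $V'$ standard normal and independent of $W$. Monotonicity then follows from the data processing inequality.

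Let $W^\uparrow$ be $W$ sorted increasingly. Let $N(a)$ be the entropy power of $W^\uparrow+\sqrt a\,V'$, that is, $e^{2\mathsf h/n}/(2\pi e)$, where $\mathsf h$ is its differential entropy. Expanding the mutual information between the ranking and $W+\sqrt a\,V'$ gives

$$\varphi_n(a/2)=\ln n!+\frac n2\ln\frac{N(a)}{1+a}.$$

Costa's theorem [7] states that the entropy power of a square-integrable random vector plus independent $\mathcal N(0,a\mathrm I)$ noise is concave in $a$. Thus $N''\le0$ for $a>0$. Monotonicity gives $N'/N\ge1/(1+a)$. The second derivative of the logarithm above is therefore

$$\frac{N''}N-\Big(\frac{N'}N\Big)^2+\frac1{(1+a)^2}\le0.\qquad\square$$

We return to the setting of (4), now with a log-concave density $\nu$, and define

$$\delta=\frac{\sqrt{\operatorname{Tr}(\Sigma^2)}}{\operatorname{Tr}\Sigma},\qquad D=\frac{\mathbb E\big\|\mathbb E[X\mid\Pi,x_1,\dots,x_n]-\mu\big\|^2}{\operatorname{Tr}\Sigma}.$$

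The quantity $D$ is the expected fraction of $\operatorname{Tr}\Sigma$ removed by one ranking. We use two published facts about log-concave densities.

- Every 1-Lipschitz function of $X$ has variance at most $C\sqrt{\operatorname{Tr}(\Sigma^2)}$. This is the Poincaré form of the isoperimetric bound of Lee and Vempala [12].
- Every linear function $Y$ of $X-\mu$ satisfies $\mathbb E[Y^4]\le C(\mathbb E[Y^2])^2$. This is a consequence of Borell's lemma [5].

**Lemma 5.3.** *For every $n$ and $\varepsilon>0$ there is $\delta_0>0$, independent of $d,\nu,m,\beta$, such that $\delta\le\delta_0$ implies*

$$\Big|H-\varphi_n\Big(\frac s{1+2q}\Big)\Big|\le\varepsilon.$$

*Proof.* Normalize $m=0$ and $\beta=1$. Consider any sequence of instances with $\delta\to0$. Then $d\to\infty$, because $\delta\ge d^{-1/2}$. Define $\vartheta\in[0,\pi/2]$ by $\tan^2\vartheta=2s/(1+2q)$. By compactness, it suffices to show that the difference tends to zero when $\vartheta$ converges.

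Put $\bar X=(X-\mu)/\sqrt{\operatorname{Tr}\Sigma}$. Expanding $\|z_i-X\|^2$ shows that $\Pi$ is the ranking of $A\cos\vartheta+B\sin\vartheta$, where

$$A_i=\frac{\|z_i\|^2-d-2\langle z_i,\mu\rangle}{\sqrt{2d(1+2q)}},\qquad B_i=-\langle z_i,\bar X\rangle.$$

The standardized squared length of $z_i$ and any one coordinate of $z_i$ converge jointly to independent standard normals. Hence $A$ converges in law to $U$, whatever the values of $q$.

For $B$ we use the projection argument of Diaconis and Freedman [8]. By [12], $\operatorname{Var}\|\bar X\|\le C\delta$, so $\|\bar X\|\to1$ in probability. An independent copy $\bar X'$ satisfies $\mathbb E\langle\bar X,\bar X'\rangle^2=\delta^2\to0$. The characteristic function $\phi$ of $B$ given the samples therefore satisfies

$$\mathbb E[\phi(\xi)]=\mathbb E\,e^{-\|\xi\|^2\|\bar X\|^2/2}\to e^{-\|\xi\|^2/2},\qquad\mathbb E|\phi(\xi)|^2=\mathbb E\,e^{-\|\xi\|^2\|\bar X-\bar X'\|^2/2}\to e^{-\|\xi\|^2}.$$

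So the conditional law of $B$ converges weakly, in probability, to $\mathcal N(0,\mathrm I_n)$.

The conditional probability of each ranking is a function of $\vartheta$, of $A$, and of this conditional law. The function is continuous wherever $A$ has distinct coordinates and the law is standard normal, since ties then have probability zero. Entropy is bounded and continuous in these $n!$ probabilities. The continuous mapping theorem and Lemma 5.2 give the claim. □

**Lemma 5.4.** *For every $\varepsilon\in(0,1)$ there is $\gamma>0$, depending only on $\varepsilon$, such that $s\ge\varepsilon$, $\delta\ge\varepsilon$, and $s+q\le1/\varepsilon$ imply $D\ge\gamma$.*

*Proof.* Again let $m=0$ and $\beta=1$. Let $g$ be a unit eigenvector for the largest eigenvalue $\lambda$ of $\Sigma$. Then $\lambda\ge\delta^2\operatorname{Tr}\Sigma\ge\varepsilon^3d$.

Take $e$ from (5) and put $Y=\langle e,X-\mu\rangle$. The ranking reveals whether $Y>b'$, where $b'\sim\mathcal N(-\langle e,\mu\rangle,1/2)$ given $e$. Define

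$$\psi_e(a)=\mathbb E\big[\langle g,X-\mu\rangle\mathbf 1\{Y>a\}\mid e\big].$$

Jensen's inequality gives $D\operatorname{Tr}\Sigma\ge\mathbb E[\psi_e(b')^2]$.

By (11) and Markov's inequality, with probability at least $1/24$ we have both

$$\langle g,e\rangle^2\ge\frac1{2d}\qquad\text{and}\qquad e^{\rm T}\Sigma e+\langle e,\mu\rangle^2\le\frac{24}\varepsilon.$$

Fix such an $e$, and let $Y_L$ be $Y$ clipped to $[-L,L]$. Then $\int_{-L}^L\psi_e(a)\,da=\mathbb E[\langle g,X-\mu\rangle Y_L]$. Without clipping, this expectation would equal $\lambda\langle g,e\rangle$. Since $|Y-Y_L|\le Y^2/L$, the fourth moment bound gives

$$\left|\int_{-L}^L\psi_e(a)\,da\right|\ge\sqrt\lambda\left(\sqrt{\varepsilon^3/2}-\frac C{\varepsilon L}\right)\ge\frac12\sqrt{\lambda\varepsilon^3}$$

for a sufficiently large $L=L(\varepsilon)$. Hence $\int_{-L}^L\psi_e^2\ge\lambda\varepsilon^3/(8L)$. On $[-L,L]$, the density of $b'$ has a positive lower bound that depends only on $\varepsilon$. The claim follows from $\lambda\ge\varepsilon^2\operatorname{Tr}\Sigma$. □

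### 5.2 Proof of Theorem 5.1

**The posterior.** Consider any ranking-based algorithm. Let $\mathcal F_t$ be generated by the seed and by the samples and rankings before iteration $t$. Given $\mathcal F_t$, the optimum is uniform on the set $K_t$ of points in the unit ball $K_0$ that agree with all rankings so far. Each comparison defines a half-space, so $K_t$ is convex and this law is log-concave.

Let $H_t,s_t,q_t,D_t$ be the quantities above for this law and the parameters $m^t,\beta^t$. Let $S_t$ be the trace of its covariance, and put $v_t=\operatorname{vol}K_t/\operatorname{vol}K_0$.

The increment $\ln(v_t/v_{t+1})$ has conditional mean $H_t$ and second moment at most $n!$. Thus, almost surely,

$$\ln(1/v_T)=\sum_{t<T}H_t+o(T).\tag{14}$$

The event $\|m^T-x^*\|^d\le v_T/T^2$ has conditional probability at most $T^{-2}$. By the Borel–Cantelli lemma,

$$\frac d2\,\mathrm{CR}\le\liminf_{T\to\infty}\frac1T\sum_{t<T}H_t\le\ln n!.\tag{15}$$

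Next we show that $D_t$ is small on average, by an argument in the spirit of the pinning lemma [15]. The law of total variance gives $\mathbb E[S_{t+1}\mid\mathcal F_t]=(1-D_t)S_t$. So $S_T\exp(\sum_{t<T}D_t)$ is a nonnegative supermartingale and is almost surely bounded. A ball minimizes the second moment among sets of a given volume, so $S_T\ge S_0v_T^{2/d}$. Together with (14), this yields

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}D_t\le\frac{2\ln n!}d\quad\text{almost surely}.\tag{16}$$

**Upper bound on the rate.** Fix $\varepsilon>0$. There is $\Lambda$, depending only on $n$ and $\varepsilon$, such that every log-concave instance satisfies

$$H\le\varphi_n(s+q)+\varepsilon(1+s+q)+\Lambda D.\tag{17}$$

To see this, distinguish four cases.

- For small $\delta$, use Lemma 5.3 and the monotonicity of $\varphi_n$.
- For small $s$, Lemma 3.1 gives $H\le\varepsilon$.
- For large $s+q$, we have $H\le\ln n!\le\varepsilon(s+q)$.
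- Otherwise, Lemma 5.4 gives $D\ge\gamma$, and we take $\Lambda=\ln(n!)/\gamma$.

Suppose that (3) holds with $R=rd$, and put $\bar r_T=T^{-1}\sum_{t<T}(s_t+q_t)$. Since $\mathbb E[R^t\mid\mathcal F_t]=d(s_t+q_t)$, Fatou's lemma shows that $\liminf_T\bar r_T\le r$ with positive probability. On this event, (15)–(17) and Lemma 5.2 give

$$\frac d2\,c\le\varphi_n(r)+\varepsilon(1+r)+\frac{2\Lambda\ln n!}d.$$

Let $d\to\infty$ and then $\varepsilon\to0$.

**An algorithm attaining the bound.** Let $m^t$ be the centroid of $K_t$, as in the center-of-gravity method [13], and let $\beta^t=S_t/(rd)$. Then $s_t=r$, $q_t=0$, and $\mathbb E[R^t]=rd$ for all $t$. Lemmas 5.3 and 5.4 give $H_t\ge\varphi_n(r)-\varepsilon-\Lambda'D_t$, where $\Lambda'$ depends only on $n,r,\varepsilon$. By (14) and (16), almost surely,

$$\liminf_{T\to\infty}\frac1T\ln\frac1{v_T}\ge\varphi_n(r)-\varepsilon-\frac{2\Lambda'\ln n!}d.\tag{18}$$

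It remains to exclude that $K_T$ loses its volume by becoming flat. Given $x^*$ and $\mathcal F_t$, the density bound after (5) shows that the bisector of a pair passes within $\sqrt{\beta^t}/(t+1)^2$ of $x^*$ with probability at most $2/(t+1)^2$. Almost surely, this happens only finitely often, no bisector contains $x^*$, and $x^*$ is interior to $K_0$. Hence there is a random $\zeta>0$ such that, for every $T\ge1$, the set $K_T$ contains the ball around $x^*$ of radius $\zeta T^{-2}\min_{t<T}\sqrt{\beta^t}$. Comparing volumes gives

$$\min_{t<T}S_t\le rd\,\zeta^{-2}T^4v_T^{2/d}.$$

For $t<T$ we have $\mathbb E[\|m^T-x^*\|^2\mid\mathcal F_t]=\mathbb E[S_T\mid\mathcal F_t]\le S_t$. By Markov's inequality and a union bound, $\|m^T-x^*\|^2>T^3\min_{t<T}S_t$ has probability at most $T^{-2}$. Therefore, almost surely for all large $T$,

$$\|m^T-x^*\|^2\le rd\,\zeta^{-2}T^7v_T^{2/d}.$$

So $\frac d2\mathrm{CR}$ is at least the right-hand side of (18). Letting $d\to\infty$ and then $\varepsilon\to0$ proves the first assertion. The second follows from the first, from (15), and from $\varphi_n(\infty)=\ln n!$. □

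## 6 FURTHER DISCUSSION

We first comment on the constant in Theorem 3.2. Let $\Phi$ be the standard normal distribution function. For $n=2$,

$$\varphi_2(r)=\mathbb E\,h\big(\Phi(U_1/\sqrt{2r})\big)\sim\sqrt{r/\pi}\int_{\mathbb R}h(\Phi(a))\,da\qquad(r\to0).$$

Numerically, the integral is about $1.806$, while Lemma 3.1 uses $\pi/\sqrt3\approx1.814$. By Theorem 5.1, the factor $3/\pi$ in (6) can thus be raised by at most about one percent.

Next, we comment on the assumptions. The exceptional set of optima cannot be removed, because an algorithm may guess $x^*$. The proof also needs independent samples. Comparing a mirrored pair $m\pm\sqrt\beta z$ reveals the sign of $\langle z,x^*-m\rangle$ for every $\beta$, so Lemma 3.1 fails for such pairs. Comparisons across iterations, as in elitist selection, are outside Definition 2.1.

Finally, both constructions exploit the sphere function. Algorithm (8) keeps only $(m^t,\beta^t)$ and is cheap to run, but its variance update is not a natural gradient step. The centroid algorithm uses the whole history, and we make no claim about its computational cost. For ratios above the range of Corollary 4.3, our matching bounds require fixed $n$ and $d\to\infty$. The case in which $n$ grows with $d$ at such ratios remains open here.

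## 7 CONCLUSION

We have studied the ratio between the squared distance and the variance for ranking-based algorithms with independent isotropic Gaussian samples on the sphere function. For almost every optimum, geometric convergence keeps the time-averaged ratio away from zero, whatever the update rule. For rates $c$ up to a small constant times $\min\{1,n/d\}$, the smallest mean ratio is of order $c^2d^3/n^4$, and a variant of IGO attains it. For fixed $n$, large $d$, and a uniformly random optimum, the best rate at mean ratio $rd$ is asymptotic to $2\varphi_n(r)/d$. A natural next question is how closely an algorithm with $O(d)$ memory can approach this rate.
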